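# What the Confidence Ellipsoid Can Certify: Sharp Limits of Geometry-Aware Course Correction in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Bayati (2023) proposed monitoring the confidence ellipsoid of a $d$-dimensional linear bandit and overriding Thompson sampling or Greedy when its geometry looks dangerous. We determine how much any such test can see. To each design matrix $V$ and action $x$ we attach a spectral index $\rho(V,x)$, which ranges from $0$ to order $\sqrt{d\log T}$. However the data are collected, the least-squares error in direction $x$ is $O(\rho+\sqrt{\log T})$ standard errors. Conversely, for every $V\succeq20I$ and every $x$, some adaptive design ends at an exact rotation of $V$ about $x$ and has a bias of $\Omega(\rho)$ standard errors. Up to logarithms, $1+\rho$ is therefore the inflation that Thompson sampling needs at that geometry. When $\rho$ and the eigenvalues of $V$ are large, nearly the same distribution of ellipsoids, centers included, arises from instances where Thompson sampling has zero regret and from instances where all its decisions are wrong. We also prove that the $\tilde O(\mu d\sqrt T)$ regret bound of Luo and Bayati is tight in their threshold $\mu$.

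## 1. Introduction

In a stochastic linear bandit, a decision-maker repeatedly chooses a vector in $\mathbb R^d$ and observes its noisy inner product with an unknown parameter $\theta^\star$. Most algorithms summarize the past by a design matrix $V_t$ and a least-squares estimate $\hat\theta_t$, which give the shape and the center of a confidence ellipsoid. The optimistic algorithm OFUL attains regret $\tilde O(d\sqrt T)$ from this summary (Abbasi-Yadkori et al. 2011). Linear Thompson sampling (LinTS) is cheaper to run, but its standard guarantee requires inflating the posterior by $\sqrt d$ (Agrawal and Goyal 2013, Abeille and Lazaric 2017). Without inflation it can fail (Hamidi and Bayati 2020).

Luo and Bayati (2023) suggested letting the ellipsoid decide when LinTS can be trusted. Their algorithms, TS-MR and Greedy-MR, compute a statistic from the ellipsoid and the action set, and call OFUL when it exceeds a threshold $\mu$. The resulting regret is $\tilde O(\mu d\sqrt T)$. Their test is a sufficient condition for safety, which leaves two questions. Which ellipsoids certify that LinTS is safe? Could a better test recognize the problematic instances among the rest? We make the following *contributions*.

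1. We introduce a *bias index* and prove that it is, up to universal constants and an additive logarithmic term, the largest standardized bias compatible with a given geometry (Theorem 1). The main step is the lower bound, which holds for every design matrix with eigenvalues at least $20$ and in every direction.

2. Where the index is large, LinTS can fail. Once the eigenvalues are also large, no function of the ellipsoid distinguishes that failure from success (Theorem 2). This remains true when the center is aligned with the top eigenvector.

3. Where the index is small, a correspondingly small inflation suffices (Theorem 3). We also show that TS-MR and Greedy-MR can incur regret of order $\mu d\sqrt T$, even when given the exact value of the statistic that they estimate (Theorem 4).

### 1.1. Other Related Literature

Adaptive sampling can bias least squares by $\sqrt d$ standard errors in a fixed direction; see Lattimore and Szepesvári (2020, exercises of Chapter 20). Hamidi and Bayati (2020) turn such a bias into a failure of LinTS, and we borrow their use of an uninformative zero action. Khamaru et al. (2021) and Lattimore (2023) raise the worst-case factor to $\sqrt{d\log T}$, and Lin et al. (2023) study designs with few adaptive coordinates. These lower bounds use specially chosen designs, so they leave open whether a given observed matrix is safe. Ours applies to a prescribed matrix. In a different respect the bound of Khamaru et al. is stronger, since it covers estimators that use the whole history.

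Our upper bound combines the self-normalized inequality of Abbasi-Yadkori et al. (2011) over many regularizers. Related refinements use the condition number (Whitehouse et al. 2023) or optimize the regularizer (Flynn and Reeb 2025). The new point is that the combination cannot be improved, geometry by geometry. Lemma 1 is an elementary positive version of the Calderón property of Hilbert couples (Ameur 2003).

Inflation can also be avoided by using curvature of the action set (Abeille et al. 2025), or by freezing the sampling mean on a fixed action set (Gopalan 2026). These results exploit the way the data were generated. We study guarantees that, like those of Luo and Bayati, hold after any history.

## 2. Setup and Preliminaries

**Notations.** Throughout, $d,T\ge2$, and $c,C$ are positive universal constants that may change between occurrences. We write $\|x\|_A^2=x^\top Ax$, and $\lambda_1(V)\ge\dots\ge\lambda_d(V)$ for the eigenvalues of $V$. For a proper subspace $L$, let $P$ be the projection onto $L^\perp$, and let $O_L$ be the group of orthogonal matrices that fix $L$ pointwise.

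**Problem formulation and assumptions.** In round $t$ the decision-maker plays $x_t\in\mathcal X_t$ and observes $r_t=\langle x_t,\theta^\star\rangle+\varepsilon_t$. With $x_t^\star$ an optimal action, the regret is $\mathcal R(T)=\sum_{t\le T}\langle x_t^\star-x_t,\theta^\star\rangle$.

To model an arbitrary history, we let the first $n\ge0$ rounds be *forced*. Their action sets are singletons, chosen by a rule that is part of the instance and may use the past, $\theta^\star$, and external randomness. The remaining rounds are *free*, with compact action sets fixed in advance.

**Assumption 1.** The parameter and all actions have norm at most $1$.

**Assumption 2.** The noise is conditionally $1$-subgaussian. In all lower bounds it is i.i.d. $N(0,1)$.

### 2.1. Least Squares and the Algorithms

Put $V_t=I+\sum_{s\le t}x_sx_s^\top$, $\hat\theta_t=V_t^{-1}\sum_{s\le t}x_sr_s$, and $S_t=\sum_{s\le t}x_s\varepsilon_s$. Then
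$$\hat\theta_t-\theta^\star=V_t^{-1}(S_t-\theta^\star).\tag{1}$$

**Proposition 1 (Abbasi-Yadkori et al. 2011, Theorem 1 and Lemma 11).** *Fix $\Lambda\succ0$ and let $\Lambda_t=\Lambda+\sum_{s\le t}x_sx_s^\top$. With probability at least $1-\delta$, for all $t$,*
$$\|S_t\|^2_{\Lambda_t^{-1}}\le\log\frac{\det\Lambda_t}{\det\Lambda}+2\log\frac1\delta.$$
*Moreover, $\sum_{t\le T}\|x_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T)$ always holds.*

*LinTS with inflation $\phi_t$* maximizes $\langle x,\hat\theta_{t-1}+\phi_tV_{t-1}^{-1/2}\eta_t\rangle$ over $\mathcal X_t$, where $\eta_t\sim N(0,I)$. Greedy is the case $\phi_t=0$. Following Luo and Bayati, we regard polylogarithmic $\phi_t$ as uninflated. OFUL maximizes $\langle x,\hat\theta_{t-1}\rangle+\beta\|x\|_{V_{t-1}^{-1}}$, where $\beta=1+\sqrt{d\log(1+T)+2\log T}$.

TS-MR computes an upper bound $\hat\alpha_t$ on the *uncertainty ratio* $\|x_t^\star\|_{V_{t-1}^{-1}}/\|x_t\|_{V_{t-1}^{-1}}$. It follows LinTS if $(1+\iota)(1+\hat\alpha_t)\le\mu$, and OFUL otherwise. Here $\iota$ is the sampling radius relative to the confidence radius. Greedy-MR has $\iota=\phi_t=0$. For finite action sets, their $\hat\alpha_t$ is at most the largest ratio between the $V_{t-1}^{-1}$-norms of two available actions. We use no other property of it.

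## 3. The Bias Index

For a positive definite operator $W$, define
$$\gamma_W(s)=\log\det(I+W/s),\qquad \mathcal K(W)=\big\{z:\ \|z\|^2_{(W+sI)^{-1}}\le\gamma_W(s)\ \text{ for all }s>0\big\}.$$
The function $\gamma_W$ decreases from $\infty$ to $0$, while $s\gamma_W(s)$ increases. The set $\mathcal K(W)$ is compact and convex. It is closed under changing the signs of eigen-coordinates and under shrinking them.

**Definition 1.** Let $V\succ0$, $x\ne0$, and let $L$ be a proper subspace. Let $W$ be the Schur complement of $V$ on $L^\perp$, so that $\|y\|_W=\min_{u\in L}\|y+u\|_V$ for $y\in L^\perp$. The *bias index* is
$$\rho_L(V,x)=\frac{\max\{\langle V^{-1}x,z\rangle:\ z\in\mathcal K(W)\}}{\|x\|_{V^{-1}}}.$$
We write $\rho(V,x)$ when $L=\operatorname{span}(x)$, and set $\rho(V,0)=0$.

The subspace $L$ contains the directions fixed before the data are collected. Thus $\rho$ is the index of a prespecified action, and $\rho_{\{0\}}$ is the index of an action chosen after seeing the data. The eigenvalues of $W$ lie in $[\lambda_d(V),\lambda_1(V)]$.

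**Proposition 2.** *Suppose $PV^{-1}x$ lies in the span of the eigenvectors of $W$ with eigenvalues in $[w_-,w_+]$. Put $q=\|PV^{-1}x\|_W^2/\|x\|_{V^{-1}}^2$. Then*
$$q\,\gamma_W(w_+)\le\rho_L(V,x)^2\le2q\,\gamma_W(w_-).$$
*If $L=\{0\}$, then $q=1$. If $L=\operatorname{span}(x)$ and $\|x\|=1$, then $q=1-\|x\|_V^{-2}\|x\|_{V^{-1}}^{-2}$.*

**Example 1 (Eigenvectors).** If $x$ is an eigenvector of $V$, then $\rho(V,x)=0$. This covers multi-armed bandits, where the uncertainty ratio can be arbitrarily large.

**Example 2 (Nearly round ellipsoids).** Let $\chi=\lambda_1/\lambda_d$ and $L=\operatorname{span}(x)$. By the Kantorovich inequality, the maximum of $q$ over $x$ is $(\chi-1)^2/(\chi+1)^2$. Hence
$$\rho(V,x)\le\frac{\chi-1}{\chi+1}\sqrt{2d\log(1+\chi)}.\tag{2}$$
For $\chi\le2$, Proposition 2 gives $\max_x\rho(V,x)\asymp(\chi-1)\sqrt d$. Thus even a condition number of $1.01$ allows an index of order $\sqrt d$.

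**Example 3 (The worst case).** Let $V=\operatorname{diag}(\nu,\dots,\nu,40,20)$ and $x=(\mathbf e_{d-1}+\mathbf e_d)/\sqrt2$. Here $q=1/9$ and we may take $w_\pm=80/3$. So $\rho^2\ge\frac{d-2}9\log(1+\nu/27)$, which recovers the known order $\sqrt{d\log T}$.

**Example 4 (Decaying spectra).** Let $\lambda_j\propto j^{-a}$ for a fixed $a>1$. Along the $j$-th eigenvector, $\rho_{\{0\}}^2\asymp\gamma_V(\lambda_j)\asymp j$, whatever the dimension.

## 4. A Sharp Bound at Every Geometry

Our main theorem shows that the index controls the estimation error from both sides. Part (b) is proved in Appendices A and B. All other proofs are in Appendix C.

**Theorem 1.** *Fix a proper subspace $L$.*

*(a) Let $\ell_t=2+2\log(1/\delta)+4\log(3+\log_2(1+t))+\dim(L)\log(1+t)$. Under any adaptive choice of actions, with probability at least $1-\delta$, for all $t\ge0$ and $x\neq0$,*
$$|\langle x,\theta^\star-\hat\theta_t\rangle|\le\big(4\rho_L(V_t,x)+5\sqrt{\ell_t}\big)\|x\|_{V_t^{-1}}.$$

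*(b) Let $V\succeq20I$, $x\ne0$ and $n\ge\operatorname{tr}(V-I)$. Put $\sigma=\|x\|_{V^{-1}}$. There is a number $\Delta$ with*
$$\frac{\rho_L(V,x)\,\sigma}{600}\le\Delta\le\frac{\rho_L(V,x)\,\sigma}{100}$$
*such that, for every $\theta^\star$, some rule for $n$ forced rounds produces a uniformly distributed $Q\in O_L$ with*
$$V_n=QVQ^\top\qquad\text{and}\qquad\mathbb E\big(\langle Qx,\theta^\star-\hat\theta_n\rangle-\Delta\big)^2\le2\sigma^2.$$
*The law of $(Q,S_n)$ does not depend on $\theta^\star$. If $n=\operatorname{tr}(V-I)$, all the forced actions are unit vectors.*

When $x\in L$ we have $Qx=x$. The spectrum of $V_n$ and the position of $x$ relative to its eigenspaces are then exactly as prescribed. Nevertheless, the error in direction $x$ is $\Delta$, up to fluctuations of the usual size.

**Remark 1.** If $W=wI$, the idea is simple. Sample $L^\perp$ evenly, observe a noise vector of length about $\sqrt{dw}$, and only then choose how to orient the rest of the design. A general spectrum is harder. Sampling unevenly commits part of the orientation, and later changes of orientation can undo the bias already gained. The proof uses one rotation at each scale of the spectrum and controls their interaction.

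A first consequence is that part (a) gives the best possible geometric confidence width. Call a function $w(V,x)$ *geometric* if $w(QVQ^\top,Qx)=w(V,x)$ for all orthogonal $Q$.

**Corollary 1.** *Let $w$ be geometric and $\delta\le1/4$. Suppose that, in every instance, $\langle x,\theta^\star-\hat\theta_n\rangle\le w(V_n,x)$ holds with probability at least $1-\delta$ for each fixed $x$. Then, for every $V\succeq20I$ with $\operatorname{tr}(V-I)\le n$ and every $x\ne0$,*
$$w(V,x)\ge c\big(\rho(V,x)+\sqrt{\log(1/\delta)}\big)\|x\|_{V^{-1}}.$$
*If the guarantee is simultaneous in $x$, the same holds with $\rho_{\{0\}}$ in place of $\rho$.*

For $\delta\le1/n$, which includes the level used by Luo and Bayati, this matches Theorem 1(a) up to a universal constant. A second consequence concerns regret.

**Corollary 2.** *In Theorem 1(b), let $\|x\|=1$, $L=\operatorname{span}(x)$ and $\rho=\rho(V,x)>0$. There is an instance with $V_n=QVQ^\top$, $Qx=x$, and free action set $\{0,x\}$ on which LinTS with inflation at most $\phi$ has regret $(T-n)\min\{1,\Delta/2\}$ with probability at least*
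$$1-C\rho^{-2}-T\exp(-c\rho^2/\phi^2).\tag{3}$$

So at every geometry with a large index, LinTS needs inflation $\Omega(\rho/\sqrt{\log T})$.

## 5. The Limits of a Data-Driven Approach

A test could also use the center of the ellipsoid, as Luo and Bayati's does, and it need not be invariant under rotations. The next theorem covers all such tests.

**Theorem 2.** *Let $V\succeq20I$ and $T>n\ge\operatorname{tr}(V-I)$. Let $\|x\|=1$, let $\theta_0\perp x$ satisfy $\|\theta_0\|\le1/2$, and let $L=\operatorname{span}(x,\theta_0)$ be a proper subspace. Fix $r\in(0,1/4]$, put $\rho=\rho_L(V,x)$, and suppose that*
$$\epsilon:=\frac1\rho+\frac dr\sqrt{\frac{\log(2+n)}{\lambda_d(V)}}\le1.$$
*With $\Delta$ as in Theorem 1(b), there are two distributions $\mathbb P_+$ and $\mathbb P_-$ over instances with free action set $\{0,x\}$ such that:*

1. *Under both, $V_n=QVQ^\top$ with $Q\in O_L$, and $\|\theta^\star-\theta_0\|\le r+\Delta$.*
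2. *The two laws of $(V_n,\hat\theta_n)$ are within total variation distance $C\epsilon$.*
3. *Under $\mathbb P_+$, $\langle x,\theta^\star\rangle\ge\Delta/4$. Under $\mathbb P_-$, $\langle x,\theta^\star\rangle\le-\Delta/2$.*
4. *With probability at least (3), LinTS with inflation at most $\phi$ has regret $0$ under $\mathbb P_-$ and regret at least $(T-n)\Delta/4$ under $\mathbb P_+$.*

Consider any algorithm that sees the forced rounds only through $(V_n,\hat\theta_n)$. The zero action reveals nothing, so the probability that the algorithm ever plays $x$ is the same under both distributions, up to $C\epsilon$. It must either intervene where LinTS makes no mistake, or fail to intervene where LinTS is wrong in every free round.

**Remark 2 (Alignment).** Luo and Bayati observe that $\hat\theta_t$ tends to align with the top eigenvector $u_1$, and suggest this as an explanation for the success of LinTS. Take $\theta_0=u_1/2$ and $x\perp u_1$ in Theorem 2. Then $Qu_1=u_1$, and $\rho_L$ is the index of $x$ for the restriction of $V$ to $u_1^\perp$. For small $r$, the center is almost perfectly aligned under both distributions. For general action sets, alignment alone therefore certifies nothing.

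## 6. Consequences for Course-Correction

The converse to Corollary 2 is that inflation of the order of the index is enough. Let $\ell=O(\log T)$ be the value of $\ell_T$ for $\delta=1/T$ and $\dim L=1$.

**Algorithm 1** (threshold $\mu\in[0,\infty]$). In each free round $t$:

1. Compute any $\rho_t\ge\sup_{x\in\mathcal X_t}\rho(V_{t-1},x)$.
2. If $\rho_t\le\mu$, play LinTS with inflation $\phi_t=4\rho_t+5\sqrt\ell$. Otherwise play OFUL.

**Theorem 3.** *On every instance, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(T)\le Cd\sqrt{\log T}\,\Big(T\log T+\sum_{t>n}\mathbb E\min\{\rho_t,\mu\}^2\Big)^{1/2}.$$

As long as the index is polylogarithmic, uninflated LinTS is thus certified to have regret $\tilde O(d\sqrt T)$. One may take $\rho_t$ from Proposition 2, or from (2), which needs no access to the action set. With (2) and $\mu=\infty$, the algorithm never calls OFUL, and its bound is never worse than the $\tilde O(d^{3/2}\sqrt T)$ of fully inflated LinTS.

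Finally, we return to the algorithms of Luo and Bayati.

**Theorem 4.** *Consider TS-MR with deterministic inflations $\phi_t\le\phi$, or Greedy-MR. Let $\mu\ge3(1+\iota)$ and $\alpha=\mu/(1+\iota)-1$. Suppose that $d$ is even, $d\ge C(1+\phi)^2\log T$, and $T\ge C\alpha^2d^2$. There is an instance with two actions per free round on which, with probability at least $3/4$, the algorithm never calls OFUL and*
$$\mathcal R(T)\ge c\,\alpha\,d\sqrt T.$$

For constant $\iota$, this matches their upper bound up to logarithms, for thresholds ranging from a constant up to the point where the regret becomes linear. The proof also applies when $\hat\alpha_t$ is the true uncertainty ratio, so estimating that ratio more accurately cannot improve the guarantee.

## 7. Conclusion

The bias index measures what a confidence ellipsoid can certify after an arbitrary history. A small index makes LinTS safe. A large index is compatible with failure, and for large eigenvalues that failure is invisible in the ellipsoid.

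Our lower bounds use adaptively forced rounds, and Theorem 2 concerns rules that see only the resulting ellipsoid. They do not describe the histories that LinTS generates by itself on a fixed action set, and they do not limit tests that use the order of the observations. We have not optimized the constants.

## Appendix A. Proof of Theorem 1(b)

Put $v=-V^{-1}x$ and $B=\rho_L(V,x)\sigma$, so that $\|v\|_V=\sigma$. Let $w_1\ge\dots\ge w_p\ge20$ be the eigenvalues of $W$, with orthonormal eigenvectors $u_j\in L^\perp$. Write $y_j=\langle y,u_j\rangle$, and choose the signs of the $u_j$ so that $v_j\ge0$. By the definition of $W$,
$$\sum_jw_jy_j^2\le\|y\|_V^2\qquad\text{for all }y\in\mathbb R^d.\tag{4}$$
Choose $z\in\mathcal K(W)$ with all $z_j\ge0$ and $\langle v,z\rangle=B$. Write $\gamma=\gamma_W$, and $\gamma_{\mathcal I}(s)=\sum_{i\in\mathcal I}\log(1+w_i/s)$ for a set of indices $\mathcal I$.

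The plan is to collect noise in one set of eigen-directions and rotate it into another.

**Step 1. Choosing sources and targets.** If $\gamma(w_1)<2\log2$, then $z_1^2\le2w_1\gamma(w_1)\le4w_1$, so $v_1z_1\le2\sigma$ by (4). In that case replace $z_1$ by $0$.

Split the indices into three classes: $\{1\}$, the even indices, and the odd indices above $1$. One class contributes at least $(B-2\sigma)/3$ to $\sum_jv_jz_j$. Let $\mathcal J$ consist of its indices with $z_j>0$, and let $\mathcal I$ be the union of the other two classes. Then
$$\gamma_{\mathcal I}(w_j)\ge\gamma(w_j)/2\qquad(j\in\mathcal J).\tag{5}$$
For the class $\{1\}$, this holds because $\gamma_{\mathcal I}(w_1)=\gamma(w_1)-\log2$, and $z_1>0$ implies $\gamma(w_1)\ge2\log2$. For the other classes, match each index $i$ of the class with $i-1\in\mathcal I$.

Put $b=\frac1{100}\sum_{j\in\mathcal J}z_ju_j$. Then
$$(B-2\sigma)/300\le\langle v,b\rangle\le B/100.\tag{6}$$
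Let $Q_0$ be uniform on $O_L$. If $\mathcal J$ is empty, go to Step 3 with $Q=Q_0$, $X=0$ and $G=0$.

Otherwise, put $a_k=20\cdot16^k$ and $\mathcal I_k=\{i\in\mathcal I:w_i\ge a_k\}$. Let $k=0,\dots,\bar k$ be the values for which $\mathcal I_k\neq\emptyset$. Let $P_k$ project onto the span of $\{u_i:i\in\mathcal I_k\}$, and let $g_k$ be the expected norm of a $N(0,16^kP_k)$ vector.

**Lemma 1.** *There are vectors $f_k\in\operatorname{span}\{u_j:j\in\mathcal J\}$ with nonnegative coordinates such that*
$$\sum_kg_kf_k=b,\qquad\langle f_k,b\rangle\le\frac{g_k}2,\qquad\|f_k\|^2\le\frac12,$$
*and $\sum_ka_k\langle f_k,y\rangle^2\le\sum_{j\in\mathcal J}w_jy_j^2$ for all $y$.*

**Step 2. Sampling and rotating.** In stage $k=0,\dots,\bar k$, play $Q_ku_i$ exactly $16^k$ times for each $i\in\mathcal I_k$. The rule knows $\theta^\star$, so it observes the noise. The stage adds $Q_k\zeta_k$ to $S_t$, where the vectors $\zeta_k\sim N(0,16^kP_k)$ are independent of each other and of $Q_0$.

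With $\omega_k=\zeta_k/\|\zeta_k\|$ and $c_k=\sqrt{1-\|f_k\|^2}$, set
$$R_k=I+\omega_kf_k^\top-f_k\omega_k^\top-(1-c_k)\omega_k\omega_k^\top-\frac{f_kf_k^\top}{1+c_k},\qquad Q_{k+1}=Q_kR_k.$$
Since $\omega_k\perp f_k$, the matrix $R_k\in O_L$ is a rotation by the angle $\arcsin\|f_k\|$ in the plane of these two vectors. The final frame $Q=Q_{\bar k+1}$ is uniform on $O_L$, because $Q_0$ is uniform and independent of the $R_k$.

Express the outcome of the stages in the final frame:
$$X=Q^\top\sum_kQ_k\zeta_k,\qquad G=Q^\top\Big(\sum_k16^kQ_kP_kQ_k^\top\Big)Q.$$
Define the seminorms $|y|_k^2=\|P_ky\|^2+\langle f_k,y\rangle^2$, and put $y^{(k)}=R_{k+1}\cdots R_{\bar k}\,y$, with $y^{(\bar k)}=y$.

**Lemma 2.** *Almost surely, $\sum_k16^k|y^{(k)}|_k^2\le\frac14\|y\|_V^2$ for all $y$, and $G\preceq V/2$.*

**Lemma 3.** *We have $\frac12\langle v,b\rangle\le\mathbb E\langle v,X\rangle\le\langle v,b\rangle$ and $\operatorname{Var}\langle v,X\rangle\le\sigma^2/4$.*

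**Step 3. Completing the design.** By Lemma 2, $M=V-I-G\succeq9I$. The stages use $\operatorname{tr}G$ rounds, so the number $N$ of remaining forced rounds satisfies $N\ge\operatorname{tr}M\ge d$.

By the Schur–Horn theorem, there is an $N\times N$ orthogonal matrix $U$ for which $U^\top(M\oplus0)U$ has constant diagonal. The columns of $[M^{1/2}\ \ 0]\,U$ then have squared norm $\operatorname{tr}M/N\le1$, and their outer products sum to $M$. Play their images under $Q$. This gives $V_n=QVQ^\top$, with unit actions when $n=\operatorname{tr}(V-I)$. The actions depend only on $Q_0$ and the noise, so the law of $(Q,S_n)$ does not depend on $\theta^\star$.

Given the stages, $Q^\top S_n\sim N(X,M)$, and $M\preceq V$. By Lemma 3 and (6), $\langle v,Q^\top S_n\rangle$ has variance at most $5\sigma^2/4$ and a mean $\Delta_0\in[(B-2\sigma)/600,\,B/100]$. By (1),
$$\langle Qx,\theta^\star-\hat\theta_n\rangle=\langle v,Q^\top S_n\rangle-\langle v,Q^\top\theta^\star\rangle.$$
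The last term is at most $\|v\|\le\sigma/\sqrt{20}$ in absolute value. Take $\Delta=\max\{\Delta_0,B/600\}$. The $L^2$ distance from the left side to $\Delta$ is then at most
$$\Big(\sqrt{5/4}+\frac1{\sqrt{20}}+\frac1{300}\Big)\sigma<\sqrt2\,\sigma.\qquad∎$$

## Appendix B. Proof of Lemmas for Theorem 1(b)

### B.1. Proof of Lemma 1

We first compare the available noise with $b$. Bounding the Euclidean norm below by the normalized $\ell_1$ norm gives
$$g_k^2\ge\frac2\pi16^k|\mathcal I_k|=\frac{a_k|\mathcal I_k|}{10\pi}.$$
For $w,s\ge20$, split the integral $\log(1+w/s)=\int_0^w du/(u+s)$ at the points $a_k$. The interval $[0,a_0]$ contributes at most $a_0/s$, and $[a_k,a_{k+1}]$ contributes at most $15a_k/\max(a_k,s)$. Hence
$$\log(1+w/s)\le16\sum_{k:\,a_k\le w}\frac{a_k}{\max(a_k,s)}.$$
Sum this over $w=w_i$ for $i\in\mathcal I$, and use (5) and $z\in\mathcal K(W)$. For every $s\in\{w_j:j\in\mathcal J\}$ we obtain
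$$\sum_{j\in\mathcal J}\frac{b_j^2}{\max(w_j,s)}\le\frac{2\gamma(s)}{10^4}\le\frac{\gamma(s)}{1280\pi}\le\frac14\sum_k\frac{g_k^2}{\max(a_k,s)}.\tag{7}$$

Let $e_{jk}=\min(1,w_j/a_k)$. We claim that there are numbers $\pi_{jk}\ge0$, for $j\in\mathcal J$, with
$$\sum_j\pi_{jk}\le g_k^2/2,\qquad\sum_k\pi_{jk}e_{jk}=b_j^2.\tag{8}$$
Under the first constraint, the attainable vectors $(\sum_k\pi_{jk}e_{jk})_j$ form a compact convex set that is downward closed in the nonnegative orthant. By separation, it suffices to show that, for all weights $p_j\ge0$,
$$\sum_jp_jb_j^2\le\frac12\sum_kg_k^2\max_jp_je_{jk}.$$

Let $F(u)=\max_{j\in\mathcal J}p_j\min(u,w_j)$, and let $\bar F$ be its least concave majorant on $[0,\infty)$. For each $u>0$ we have $F(u')\le F(u)(1+u'/u)$ for all $u'$, so $\bar F(u)\le2F(u)$. The function $F$ vanishes at $0$, is convex between consecutive points of $\{0\}\cup\{w_j\}$, and is constant after the last one. Therefore $\bar F(u)=\sum_{j\in\mathcal J}\nu_j\min(u,w_j)$ with $\nu_j\ge0$.

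It follows that $\bar F(u)/u$ is a nonnegative combination of the functions $1/\max(u,w_j)$. So (7) gives
$$\sum_jp_jb_j^2\le\sum_jb_j^2\frac{\bar F(w_j)}{w_j}\le\frac14\sum_kg_k^2\frac{\bar F(a_k)}{a_k}\le\frac12\sum_kg_k^2\frac{F(a_k)}{a_k}.$$
Since $F(a_k)/a_k=\max_jp_je_{jk}$, the claim follows.

Now let $f_k$ have coordinates $\pi_{jk}e_{jk}/(b_jg_k)$. The first two assertions of the lemma are immediate from (8). By Cauchy–Schwarz and (8),
$$\langle f_k,y\rangle^2\le\frac12\sum_{j\in\mathcal J}\pi_{jk}e_{jk}^2\,\frac{y_j^2}{b_j^2}.$$
Using $e_{jk}\le1$ gives $\|f_k\|^2\le1/2$. Multiplying by $a_k$, using $a_ke_{jk}\le w_j$, and summing over $k$ gives the last assertion. ∎

### B.2. Proof of Lemma 2

For all $y$,
$$|y|_k\le\|y\|,\qquad\|(R_k-I)y\|\le\sqrt2\,|y|_k,\qquad\|P_kR_ky\|\le\sqrt2\,|y|_k.$$
The first inequality holds because $P_kf_k=0$ and $\|f_k\|\le1$. For the second, $\|(R_k-I)y\|^2$ equals $2(1-c_k)\le2\|f_k\|^2$ times the squared norm of the projection of $y$ onto the plane of rotation. The third follows from
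$$P_kR_ky=\big(P_k-(1-c_k)\omega_k\omega_k^\top\big)y+\langle f_k,y\rangle\omega_k.$$

Since $y^{(k)}-y=\sum_{l>k}(R_l-I)y^{(l)}$,
$$4^k|y^{(k)}|_k\le4^k|y|_k+\sqrt2\sum_{l>k}4^{k-l}\cdot4^l|y^{(l)}|_l.$$
The convolution on the right has $\ell_2$ operator norm at most $\sqrt2/3<1/2$. Together with Lemma 1 and (4), this yields
$$\sum_k16^k|y^{(k)}|_k^2\le4\sum_k16^k|y|_k^2\le\frac4{20}\Big(\frac{16}{15}\sum_{i\in\mathcal I}w_iy_i^2+\sum_{j\in\mathcal J}w_jy_j^2\Big)\le\frac14\|y\|_V^2.$$
Finally, $y^\top Gy=\sum_k16^k\|P_kR_ky^{(k)}\|^2\le\frac12\|y\|_V^2$. ∎

### B.3. Proof of Lemma 3

We have $X=X_{\bar k+1}$, where $X_0=0$ and $X_{k+1}=R_k^\top(X_k+\zeta_k)$. Define deterministic vectors by $m_0=0$ and
$$h_k=\langle f_k,m_k\rangle,\qquad m_{k+1}=m_k+\Big(g_k-\frac{h_k}{1+c_k}\Big)f_k.$$
By induction and Lemma 1, $0\le m_k\le\sum_{l<k}g_lf_l\le b$ coordinatewise, and $0\le h_k\le g_k/2$. Hence $b/2\le m_{\bar k+1}\le b$ coordinatewise.

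Since $m_k\perp\omega_k$, direct computation gives $R_k^\top(m_k+\zeta_k)=m_{k+1}+D_k$, where
$$D_k=(c_k\|\zeta_k\|-h_k)\,\omega_k+(\|\zeta_k\|-g_k)\,f_k.$$
Thus $X_{k+1}-m_{k+1}=R_k^\top(X_k-m_k)+D_k$, and
$$\langle v,X\rangle=\langle v,m_{\bar k+1}\rangle+\sum_k\langle v^{(k)},D_k\rangle.$$
The vector $D_k$ is a centered function of $\zeta_k$, and $v^{(k)}$ depends only on later stages. Conditioning on the later stages shows that the summands are centered and pairwise uncorrelated. As all $v_j\ge0$, the claim about the mean follows.

The direction $\omega_k$ is centered, independent of $\|\zeta_k\|$, and has covariance $P_k/|\mathcal I_k|$. Since $0\le h_k\le2c_kg_k$, we have $\mathbb E(c_k\|\zeta_k\|-h_k)^2\le16^k|\mathcal I_k|$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\zeta_k\|\le16^k$. Therefore $\mathbb E\langle y,D_k\rangle^2\le16^k|y|_k^2$ for every fixed $y$. Lemma 2 now bounds the variance by $\|v\|_V^2/4$. ∎

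## Appendix C. Other Proofs

### C.1. Proof of Proposition 2

We may restrict $z$ to the same eigenspaces as $PV^{-1}x$. For such $z\in\mathcal K(W)$, the constraint at $s=w_-$ gives $\|z\|^2_{W^{-1}}\le2\gamma_W(w_-)$.

Conversely, suppose $\|z\|_{W^{-1}}^2\le\gamma_W(w_+)$. The constraints with $s\le w_+$ hold because $\gamma_W$ decreases. For $s>w_+$,
$$\|z\|^2_{(W+sI)^{-1}}\le\frac{w_+}s\gamma_W(w_+)\le\gamma_W(s).$$
Maximizing $\langle V^{-1}x,z\rangle$ over these two ellipsoids gives the bounds. For $L=\operatorname{span}(x)$ and $\|x\|=1$,
$$\|PV^{-1}x\|_W^2=\min_a\|V^{-1}x-ax\|_V^2=\|x\|^2_{V^{-1}}-\|x\|_V^{-2}.\qquad∎$$

### C.2. Proof of Theorem 1(a)

For every $k\ge0$, apply Proposition 1 with $\Lambda=I+2^kP$ and level $\delta/((k+1)(k+2))$. Work on the intersection of these events and fix $t$.

In the decomposition $L\oplus L^\perp$, write $V_t=\begin{pmatrix}A&H^\top\\H&A'\end{pmatrix}$, so that $W=A'-HA^{-1}H^\top$. Then $W\succeq I$ and $\operatorname{tr}(W-I)\le t$. Put $Y=S_t-\theta^\star$ and $z=Y_\perp-HA^{-1}Y_L$. Block elimination gives
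$$\|Y\|^2_{(V_t+sP)^{-1}}=\|Y_L\|^2_{A^{-1}}+\|z\|^2_{(W+sI)^{-1}}$$
and
$$\log\frac{\det(V_t+sP)}{\det(I+sP)}=\log\det A+\log\det\frac{W+sI}{1+s}\le\dim(L)\log(1+t)+\min\{\gamma_W(s),t/s\}.$$
Since $\|\theta^\star\|\le1$, every grid point $s=2^k$ with $k\le\lceil\log_2(1+t)\rceil$ satisfies
$$\|Y_L\|^2_{A^{-1}}+\|z\|^2_{(W+sI)^{-1}}\le2\big(\min\{\gamma_W(s),t/s\}+\ell_t-1\big).$$
At the largest grid point, the right side is at most $2\ell_t$. This bounds $\|Y_L\|_{A^{-1}}^2$, and also $\|z\|^2_{(W+sI)^{-1}}$ for all larger $s$. Rounding a smaller $s$ up to the grid at most doubles $W+sI$. Hence
$$\|z\|^2_{(W+sI)^{-1}}\le4\big(\gamma_W(s)+\ell_t\big)\qquad\text{for all }s>0.$$

Choose $s_0$ with $\gamma_W(s_0)=\ell_t$. Split $z=z'+z''$, where $z'$ is the component on eigenvalues at most $s_0$. The bound at $s_0$ gives $\|z''\|^2_{W^{-1}}\le16\ell_t$. For $s\le s_0$ we have $\|z'\|^2_{(W+sI)^{-1}}\le8\gamma_W(s)$. For $s>s_0$, the same quantity is at most $(2s_0/s)\cdot8\gamma_W(s_0)\le16\gamma_W(s)$. So $z'\in4\mathcal K(W)$.

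Now let $v=V_t^{-1}x$ and $u=v_L+A^{-1}H^\top v_\perp$. Then $\|u\|_A^2+\|v_\perp\|_W^2=\|x\|^2_{V_t^{-1}}$. By (1),
$$\langle x,\hat\theta_t-\theta^\star\rangle=\langle v_\perp,z'\rangle+\langle v_\perp,z''\rangle+\langle u,Y_L\rangle.$$
In absolute value, the first term is at most $4\rho_L(V_t,x)\|x\|_{V_t^{-1}}$. By Cauchy–Schwarz, the other two total at most $\sqrt{18\ell_t}\,\|x\|_{V_t^{-1}}$. ∎

### C.3. Proofs of Corollaries 1 and 2

Write $Z=\langle Qx,\theta^\star-\hat\theta_n\rangle$.

For Corollary 1, take $\theta^\star=0$. Use $L=\operatorname{span}(x)$ for the first claim and $L=\{0\}$ for the second. In both cases $\mathbb P(Z>w(V,x))\le1/4$. Chebyshev's inequality gives $\mathbb P(Z>\Delta-2\sigma)\ge1/2$, so $w(V,x)\ge\Delta-2\sigma$.

Step 3 of Appendix A, with $G=0$ and $Q=I$, also gives a deterministic design with $V_n=V$. Under that design, $Z$ is a centered Gaussian of variance at least $\frac{19}{20}\sigma^2$. Hence $w(V,x)\ge c\sigma\sqrt{\log(1/\delta)}$. The two bounds together prove the corollary.

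For Corollary 2, take $\theta^\star=\min\{1,\Delta/2\}\,x$. With probability at least $1-32\sigma^2/\Delta^2$ we have $Z\ge3\Delta/4$, and hence
$$\langle x,\hat\theta_n\rangle\le-\Delta/4.\tag{9}$$
Playing $0$ does not change the ellipsoid. So on (9), until $x$ is first played, each round selects $x$ with probability at most $\exp(-\Delta^2/(32\phi^2\sigma^2))$. A union bound and $\Delta\ge\rho\sigma/600$ give (3). ∎

### C.4. Proof of Theorem 2

By Proposition 2 and $\epsilon\le1$,
$$\rho\sigma\le\sqrt{2d\log(2+n)/\lambda_d(V)}\le1,$$
so $\Delta\le1/100$. Let $\mathcal U$ be the uniform law on the cylinder
$$\{\theta_0+ax+y:\ -3\Delta/4\le a\le-\Delta/2,\ \ y\perp x,\ \ \|y\|\le r\}.$$

- Under $\mathbb P_-$, draw $\theta^\star\sim\mathcal U$ and an independent uniform $Q\in O_L$, and use a nonadaptive design with $V_n=QVQ^\top$.
- Under $\mathbb P_+$, draw $\theta^\star$ from $\mathcal U$ shifted by $\Delta x$, and use the rule of Theorem 1(b).

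Then $\|\theta^\star\|\le1$, and claims 1 and 3 hold. With $Z=\langle x,\theta^\star-\hat\theta_n\rangle$, we have $\mathbb E_-Z^2\le\sigma^2$ and $\mathbb E_+(Z-\Delta)^2\le2\sigma^2$. So (9) holds with probability at least $1-C\rho^{-2}$ under both laws, and claim 4 follows as in C.3.

For claim 2, put $\xi=(V_n-I)^{-1}S_n$ and $\check\theta=\theta^\star+\xi$. Since $\hat\theta_n=(I-V_n^{-1})\check\theta$, it suffices to compare the laws of $(Q,\check\theta)$. Under both laws, $Q$ is uniform and $(Q,\xi)$ is independent of $\theta^\star$. Given $(Q,\xi)$, the law of $\check\theta$ is therefore $\mathcal U$ shifted by $\xi'$, where $\xi'=\xi$ under $\mathbb P_-$ and $\xi'=\xi+\Delta x$ under $\mathbb P_+$.

Shifting a $k$-dimensional ball of radius $r$ by $u$ displaces at most a fraction $\sqrt k\,\|u\|/r$ of its volume. Indeed, the displaced volume is at most $\|u\|$ times the volume of a central section. Hence each law of $(Q,\check\theta)$ is within total variation distance
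$$\frac{4\,\mathbb E|\langle x,\xi'\rangle|}\Delta+\frac{\sqrt d\,\mathbb E\|\xi\|}r\tag{10}$$
of the product of the uniform law on $O_L$ and $\mathcal U$.

Integrating the tail bound in Proposition 1 gives $\mathbb E\|S_n\|^2_{V_n^{-1}}\le d\log(1+n)+2$. Also, $\|\xi\|^2\le4\|S_n\|^2_{V_n^{-1}}/\lambda_d(V)$. So the second term of (10) is at most $C\epsilon$, and in particular $\mathbb E\|\xi\|\le C$.

Finally, $\langle x,\xi\rangle=-Z+\langle V_n^{-1}x,\check\theta\rangle$, and the last term is at most $\sigma(1+\|\xi\|)$ in absolute value. Thus $\mathbb E|\langle x,\xi'\rangle|\le C\sigma$ under both laws, and the first term of (10) is at most $C/\rho$. ∎

### C.5. Proof of Theorem 3

We use the optimism argument of Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Fix a free round $t$. The action $x_t^\star$ is deterministic, so Theorem 1(a) applies with $L=\operatorname{span}(x_t^\star)$. Together with Proposition 1, it shows that, with probability at least $1-2/T$,
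$$\langle x_t^\star,\theta^\star-\hat\theta_{t-1}\rangle\le(4\rho_t+5\sqrt\ell)\|x_t^\star\|_{V_{t-1}^{-1}},\qquad\|\hat\theta_{t-1}-\theta^\star\|_{V_{t-1}}\le\beta.$$
The exceptional events contribute at most $4$ to the expected regret in total.

Condition on a history satisfying both inequalities. Write $\mathbb E_t$ for the conditional expectation, and put $q_t^2=\mathbb E_t\|x_t\|^2_{V_{t-1}^{-1}}$. An OFUL round has regret at most $2\beta q_t$.

In a LinTS round, let $F(\eta_t)$ be the optimal value under the sampled parameter. By the first inequality, $F\ge\langle x_t^\star,\theta^\star\rangle$ with probability at least $\mathbb P(N(0,1)\ge1)>1/9$. Almost everywhere, $\|\nabla F\|=\phi_t\|x_t\|_{V_{t-1}^{-1}}$. The Chebyshev and Gaussian Poincaré inequalities therefore give
$$\langle x_t^\star,\theta^\star\rangle-\mathbb E_tF\le3\phi_tq_t.$$
By Cauchy–Schwarz, $\mathbb E_t[F-\langle x_t,\theta^\star\rangle]\le(\beta+\phi_t\sqrt d)\,q_t$.

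In either kind of round, the conditional regret is thus at most $C\sqrt d\,\big(\sqrt{\log T}+\min\{\rho_t,\mu\}\big)q_t$. Sum over $t$, apply Cauchy–Schwarz, and use $\sum_t\mathbb Eq_t^2\le2d\log(1+T)$. ∎

### C.6. Proof of Theorem 4

Note that $\alpha\ge2$. Let $m=d/2$, $N=\lfloor T/(3m)\rfloor$ and $\nu=3N/(2\alpha^2)\ge20$. On the first $m$ coordinates, take
$$V=\nu\operatorname{diag}(2,1,\dots,1),\qquad x=(\mathbf e_1+\mathbf e_2)/\sqrt2,\qquad L=\operatorname{span}(x).$$
Then $\sigma^2=\alpha^2/(2N)$. Proposition 2, with $q=1/9$, gives $\rho\asymp\sqrt d$. Hence $\Delta\asymp\alpha d/\sqrt T$, and $\Delta\le1$ by the assumption on $T$. Set $\theta^\star=\Delta x/2$.

The instance has three phases:

1. The first $T-2mN\ge mN\ge\operatorname{tr}V$ rounds are forced according to Theorem 1(b), within the first $m$ coordinates.
2. The next $mN$ rounds force each of $\mathbf e_{m+1},\dots,\mathbf e_d$ exactly $N$ times.
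3. The last $mN$ rounds offer $\{x,\mathbf e\}$, where $\mathbf e$ cycles through these $m$ vectors.

In the last phase, until $x$ is played, $\|x\|_{V_{t-1}^{-1}}=\sigma$ and $\|\mathbf e\|^2_{V_{t-1}^{-1}}\in[1/(2N),1/N]$. The ratio of the two norms therefore lies in $[1,\alpha]$, and OFUL is not called.

Consider the auxiliary run that always plays $\mathbf e$, with the same noise and perturbations. In that run, the sampled value of $\mathbf e-x$ equals $-\langle x,\hat\theta_n\rangle$ plus a centered Gaussian of variance at most $(1+2\phi^2)\sigma^2$. By (9) and a union bound, all these values are positive with probability at least
$$1-\frac Cd-T\exp\Big(-\frac{cd}{(1+\phi)^2}\Big)\ge\frac34.$$
On this event the true run coincides with the auxiliary run, and its regret is $mN\Delta/2\ge c\,\alpha d\sqrt T$. ∎

## References

- Abbasi-Yadkori Y, Pál D, Szepesvári C (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
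- Abeille M, Janz D, Pike-Burke C (2025). When and why randomised exploration works (in linear bandits). *ALT*. arXiv:2502.08870.
- Abeille M, Lazaric A (2017). Linear Thompson sampling revisited. *AISTATS*.
- Agrawal S, Goyal N (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.
- Ameur Y (2003). The Calderón problem for Hilbert couples. *Arkiv för Matematik* 41.
- Flynn H, Reeb D (2025). Tighter confidence bounds for sequential kernel regression. *AISTATS*. arXiv:2403.12732.
- Gopalan A (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- Hamidi N, Bayati M (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
- Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Lattimore T (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
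- Lattimore T, Szepesvári C (2020). *Bandit Algorithms*. Cambridge University Press.
- Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
- Luo Y, Bayati M (2023). Geometry-aware approaches for balancing performance and theoretical guarantees in linear bandits. arXiv:2306.14872.
- Whitehouse J, Wu ZS, Ramdas A (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
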